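# Short Proofs of the Spectral Bounds for Forward–Backward Representations under Action Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward (FB) representations approximate the successor representation (SR) by a matrix of low rank. Azad et al. (2026) bound the resulting value error and relate it to the spectrum of the dynamics under action repetition. However, their proofs import a general FB approximation theorem and an eigenvalue matching theorem. In this work, we prove their optimality-gap theorem and both of their action-repetition lemmas without either tool. The three proofs are mutually independent, take a few lines each, and give smaller constants. We also show that the constant in the eigenvalue bound must depend on the repeat factor, and we find the best exponent for which it does not.

## 1 Introduction

The SR turns policy evaluation into a matrix–vector product (Dayan, 1993). FB representations learn a rank-$d$ model of this matrix together with policies that act greedily on it (Touati and Ollivier, 2021). Azad et al. (2026) study how repeating each action $k$ times affects such models. Their theorem bounds the value error by the SR error. Their first lemma bounds the value error under repetition by an eigenvalue of the repeated dynamics, and their second bounds that eigenvalue by the spectra of the individual actions.

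However, much of the work in these proofs is done by outside results. The theorem and the first lemma rest on Theorem 8 of Touati and Ollivier (2021). The second lemma splits the dynamics into slow and fast parts, matches two spectra by a perturbation theorem (Stewart and Sun, 1990), and applies the pigeonhole principle.

We replace these arguments with three observations. The theorem follows by multiplying one inequality by a nonnegative matrix. The first lemma needs neither the theorem nor a greedy policy, because its spectral term is at least one and so already pays for the gap between any two policies. The second lemma is a chain of three inequalities once eigenvalues are exchanged for singular values.

Finally, we examine the constant in the second lemma. It contains a condition number that changes with $k$, and an example shows that no constant independent of $k$ can take its place.

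## 2 Related Works

Value guarantees for approximate FB representations are due to Touati and Ollivier (2021). Their argument uses the Bellman optimality equation to identify the model's Q-function as the optimal Q-function of a perturbed reward, and then uses the stability of optimal values under reward perturbations. We keep their residual identity but need neither of those two steps. Comparing values through a Bellman residual and monotonicity is classical (Puterman, 1994; Williams and Baird, 1994; see also Singh and Yee, 1994), and we claim no novelty for that principle.

The limits of low-rank models have been studied by Dubail et al. (2025), who bound the singular values of shifted successor measures, and by Zheng et al. (2026), who show that exact FB representations require full rank. Our setting and definitions are those of Azad et al. (2026). We also retain their diagonalization of the SR, their reward estimate, and, in a shorter form, their factorization of the repeated dynamics.

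In matrix analysis, it is well known that the singular values and eigenvalue moduli of a diagonalizable matrix agree up to the condition number of an eigenbasis (Ruhe, 1975; Cohen and Lewkowicz, 1991). We derive this fact below and use it in place of eigenvalue matching.

## 3 Background

Let $(\mathcal S,\mathcal A,P,\gamma)$ be a finite reward-free Markov decision process (MDP) with $\gamma\in(0,1)$. Put $N=|\mathcal S||\mathcal A|$ and $C_{\rm norm}=\sqrt N$. A stationary policy $\pi$ has transition matrix and SR

$$P^\pi\big((s,a),(s',a')\big)=P(s'\mid s,a)\,\pi(a'\mid s'),\qquad M^\pi=(I-\gamma P^\pi)^{-1}=\sum_{t\ge0}\gamma^t(P^\pi)^t .$$

The series shows that $M^\pi$ has nonnegative entries and row sums $1/(1-\gamma)$. For a reward $r\in\mathbb R^N$, the optimal action-value function is $Q^\star=\max_\pi M^\pi r$. Maxima and inequalities of vectors are taken entrywise.

### 3.1 Approximate Forward-Backward Representations

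An FB representation of dimension $d$ consists of vectors $F(s,a,z),B(s,a)\in\mathbb R^d$ and policies $\pi_z(s)\in\arg\max_aF(s,a,z)^\top z$, for $z\in\mathbb R^d$. It models $M^{\pi_z}$ by the matrix $\hat M^z$ with entries $F(s,a,z)^\top B(s',a')$, which has rank at most $d$. Viewing $B$ as an $N\times d$ matrix, we embed a reward as $z=B^\top r$. Then $F(\cdot,\cdot,z)^\top z=\hat M^zr$.

**Theorem 3.1 (Optimality Gap).** *For every reward $r$ and $z=B^\top r$,*

$$\big\|F(\cdot,\cdot,z)^\top z-Q^\star\big\|_\infty\le\frac{(1+\gamma)\,C_{\rm norm}\|r\|_\infty}{1-\gamma}\,\big\|\hat M^z-M^{\pi_z}\big\|_2 .$$

This is the theorem of Azad et al. (2026), with $1+\gamma$ in place of their factor $2$. All proofs are in Appendix A.

### 3.2 Singular Values and Approximation Error

Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed with multiplicity, by nonincreasing modulus. From here on $1\le d<N$, so that the index $d+1$ exists. The Eckart–Young–Mirsky theorem (see Horn and Johnson, 2013) states that every complex matrix $Y$ satisfies $\sigma_j(Y)=\min_{\operatorname{rank}L<j}\|Y-L\|_2$. If $L$ attains the minimum, then $XLZ$ also has rank below $j$, so

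$$\sigma_j(XYZ)\le\|X\|_2\,\sigma_j(Y)\,\|Z\|_2. \tag{1}$$

Suppose $Y=VDV^{-1}$ with $D$ diagonal, and write $\kappa(V)=\|V\|_2\|V^{-1}\|_2\ge1$. Since $\sigma_j(D)=|\lambda_j(Y)|$, applying (1) to $VDV^{-1}$ and to $V^{-1}YV$ gives

$$\sigma_j(Y)\le\kappa(V)\,|\lambda_j(Y)|,\qquad|\lambda_j(Y)|\le\kappa(V)\,\sigma_j(Y). \tag{2}$$

**Definition 3.2 (Realization Error).** For $z=B^\top r$, let $\epsilon_{\rm real}(r)=\|\hat M^z-M^{\pi_z}\|_2-\sigma_{d+1}(M^{\pi_z})$.

This quantity is nonnegative because $\hat M^z$ has rank at most $d$.

## 4 Action Repetition in Forward-Backward Representations

We now state the two bounds for repeated actions and compare them with the original versions.

### 4.1 The Repeated Dynamics

Write $P_a(s,s')=P(s'\mid s,a)$. We order state–action pairs by action and set $\mathbf P_{\mathcal A}=\operatorname{diag}(P_a)_{a\in\mathcal A}$.

**Definition 4.1 (Action-Repeat MDP and Value Error).** For $k\ge1$, the action-repeat MDP has discount $\gamma^k$, transitions $\widetilde P(s'\mid s,a)=P_a^k(s,s')$, and reward $\widetilde r=\sum_{t=0}^{k-1}\gamma^t\mathbf P_{\mathcal A}^t\,r$. The symbols $\widetilde P^\pi$, $\widetilde M^\pi$, $\widetilde Q^\star$ and $\widetilde\epsilon_{\rm real}$ refer to this MDP. Its value error is $\epsilon_{\rm repeat}(k)=\|Q^\star-\widetilde Q^\star\|_\infty$.

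**Assumption 4.2 (Joint Dynamics).** $\widetilde P^\pi=S\Lambda S^{-1}$ over $\mathbb C$, with $\Lambda$ diagonal.

**Assumption 4.3 (Action Blocks).** Each $P_a$ is diagonalized over $\mathbb C$ by a matrix $U_a$. We write $U=\operatorname{diag}(U_a)_{a\in\mathcal A}$.

### 4.2 Bounds on the Optimality Gap and the Spectrum

**Lemma 4.4 (Spectral Bound under Repetition).** *Let $z=B^\top\widetilde r$ and $\pi=\pi_z$. Under Assumption 4.2, with $C_{\rm SF}=\kappa(S)$,*

$$\big\|F(\cdot,\cdot,z)^\top z-Q^\star\big\|_\infty\le\epsilon_{\rm repeat}(k)+\frac{(1+\gamma^k)\,C_{\rm norm}\|r\|_\infty}{1-\gamma}\left(\widetilde\epsilon_{\rm real}(\widetilde r)+\frac{C_{\rm SF}}{1-\gamma^k|\lambda_{d+1}(\widetilde P^\pi)|}\right).$$

The original has the same $C_{\rm SF}$, and the factor $2$ in place of $1+\gamma^k$.

**Lemma 4.5 (Eigenvalue Bound under Repetition).** *Let $\pi$ be any policy. Under Assumptions 4.2 and 4.3, with $C_{\rm rep}=\kappa(S)\,\kappa(U)\sqrt{|\mathcal A|}$,*

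$$|\lambda_{d+1}(\widetilde P^\pi)|\le C_{\rm rep}\,|\lambda_{d+1}(\mathbf P_{\mathcal A})|^k .$$

The constant of Azad et al. (2026) is $2N-1$ times this one. Their statement lists only the block assumption, but their proof also invokes the joint assumption to define $\kappa(S)$, so the hypotheses agree. When $\widetilde P^\pi$ and all $P_a$ are normal, we obtain $C_{\rm rep}=\sqrt{|\mathcal A|}$. They suggested this value as a possible improvement under orthogonality.

## 5 Dependence on the Repeat Factor

The eigenbasis $S$ changes with $k$, so Lemma 4.5 alone does not give exponential decay, with either constant. The following supplement does, and it uses only the block assumption.

**Proposition 5.1 (Uniform Contraction).** *Under Assumption 4.3, every policy $\pi$ and every $k\ge1$ satisfy*

$$|\lambda_{d+1}(\widetilde P^\pi)|\le\Big(\kappa(U)\sqrt{|\mathcal A|}\Big)^{1+1/d}\,|\lambda_{d+1}(\mathbf P_{\mathcal A})|^{k/d}.$$

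*Moreover, for every $d\ge2$ and $\rho\in(0,1)$, there are an MDP and a deterministic policy such that, for all $k$, both assumptions hold, $|\lambda_{d+1}(\mathbf P_{\mathcal A})|=\rho$, and $|\lambda_{d+1}(\widetilde P^\pi)|=\rho^{k/d}$.*

The exponent $k/d$ is therefore optimal. Already with three states and two actions, any valid constant in Lemma 4.5 is at least $\rho^{-k/2}$. The original lemma is correct with the constant its proof defines, but it would be false with a constant independent of $k$.

## 6 Conclusion

The three bounds of Azad et al. (2026) follow from the nonnegativity of the SR, a geometric series, and inequality (1). Neither a general FB approximation theorem nor eigenvalue perturbation theory is required. Removing the latter also saves a factor $2|\mathcal S||\mathcal A|-1$.

## 7 Limitations and Future Work

First, the earlier proof of Theorem 3.1 is elementary once its citation is unfolded, and ours shortens it without changing the underlying idea. The changes of method are in Lemmas 4.4 and 4.5.

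Second, the proof of Lemma 4.4 exposes a weakness of the bound itself. In both the original form and ours, its right-hand side is at least $\|r\|_\infty/(1-\gamma)$, an accuracy that the zero function already achieves. An informative value guarantee would need a different measure of SR error, perhaps one adapted to the reward.

Finally, like the original theory, our results concern finite MDPs only.

## A Proofs

### A.1 Optimality Gap

*Proof of Theorem 3.1.* Put $q=\hat M^zr$, $\pi=\pi_z$ and $e=q-M^\pi r$. Since $\pi$ is greedy for $q$, every policy $\pi'$ satisfies

$$(I-\gamma P^{\pi'})q\;\ge\;(I-\gamma P^\pi)q\;=\;r+(I-\gamma P^\pi)e\;\ge\;r-(1+\gamma)\|e\|_\infty\mathbf 1 .$$

Multiplying by the nonnegative matrix $M^{\pi'}$ and maximizing over $\pi'$ gives the first inequality in

$$Q^\star-\frac{1+\gamma}{1-\gamma}\|e\|_\infty\mathbf 1\;\le\;q\;=\;M^\pi r+e\;\le\;Q^\star+\|e\|_\infty\mathbf 1 .$$

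The claim follows from $\|e\|_\infty\le\|e\|_2\le\|\hat M^z-M^\pi\|_2\sqrt N\,\|r\|_\infty$. ∎

### A.2 Spectral Bound under Repetition

*Proof of Lemma 4.4.* Put $\beta=\gamma^k$ and $R=\|r\|_\infty/(1-\gamma)$. Let $\eta$ be the sum in large parentheses in the lemma. Its first term is nonnegative and its second is at least one, so $\eta\ge1$.

**Step 1: The SR error is at most $\eta$.** The matrix $S$ diagonalizes $\widetilde M^\pi$, with eigenvalues $1/(1-\beta\lambda_i(\widetilde P^\pi))$. All those with $i>d$ have modulus at most $1/(1-\beta|\lambda_{d+1}(\widetilde P^\pi)|)$, so this number bounds $|\lambda_{d+1}(\widetilde M^\pi)|$. By (2) and Definition 3.2, $\|\hat M^z-\widetilde M^\pi\|_2\le\eta$.

**Step 2: Every policy is within $2\beta R$ of optimal.** Summing the series for $\widetilde r$ gives $\|\widetilde r\|_\infty\le(1-\beta)R$. Hence every $\widetilde M^{\pi'}\widetilde r$ lies within $\sum_{t\ge1}\beta^t\|\widetilde r\|_\infty\le\beta R$ of $\widetilde r$, and so does their maximum $\widetilde Q^\star$.

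**Step 3: Add the errors.** By the triangle inequality,

$$\begin{aligned}\|\hat M^z\widetilde r-Q^\star\|_\infty&\le\|(\hat M^z-\widetilde M^\pi)\widetilde r\|_2+\|\widetilde M^\pi\widetilde r-\widetilde Q^\star\|_\infty+\epsilon_{\rm repeat}(k)\\&\le(1-\beta)R\sqrt N\,\eta+2\beta R+\epsilon_{\rm repeat}(k)\\&\le(1+\beta)R\sqrt N\,\eta+\epsilon_{\rm repeat}(k),\end{aligned}$$

where the last line uses $\sqrt N\,\eta\ge1$. ∎

### A.3 Eigenvalue Bound under Repetition

*Proof of Lemma 4.5.* Define $(\Pi f)(s,a)=\sum_{a'}\pi(a'\mid s)f(s,a')$, so that $\widetilde P^\pi=\mathbf P_{\mathcal A}^k\Pi$. Summing $|(\Pi f)(s,a)|^2\le\sum_{a'}|f(s,a')|^2$ over $(s,a)$ gives $\|\Pi\|_2\le\sqrt{|\mathcal A|}$. Since $U$ diagonalizes $\mathbf P_{\mathcal A}^k$, applying (2), (1) and (2) in turn yields, for every $j$,

$$\frac{|\lambda_j(\widetilde P^\pi)|}{\kappa(S)}\;\le\;\sigma_j(\widetilde P^\pi)\;\le\;\sqrt{|\mathcal A|}\;\sigma_j(\mathbf P_{\mathcal A}^k)\;\le\;\sqrt{|\mathcal A|}\;\kappa(U)\,|\lambda_j(\mathbf P_{\mathcal A})|^k. \tag{3}$$

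Take $j=d+1$. ∎

### A.4 Uniform Contraction

This supplementary proof uses the inequality of Weyl (1949): every complex $N\times N$ matrix $Y$ satisfies $\prod_{j\le m}|\lambda_j(Y)|\le\prod_{j\le m}\sigma_j(Y)$ for $1\le m\le N$.

*Proof of Proposition 5.1.*

**Step 1: The bound.** Put $c=\kappa(U)\sqrt{|\mathcal A|}$. The last two inequalities in (3) do not use Assumption 4.2. Both $\widetilde P^\pi$ and $\mathbf P_{\mathcal A}$ are stochastic and so have spectral radius one. Therefore

$$|\lambda_{d+1}(\widetilde P^\pi)|^d\le\prod_{j\le d+1}|\lambda_j(\widetilde P^\pi)|\le\prod_{j\le d+1}\sigma_j(\widetilde P^\pi)\le c^{d+1}|\lambda_{d+1}(\mathbf P_{\mathcal A})|^k ,$$

and taking $d$-th roots gives the bound.

**Step 2: The example.** Let $\mathcal S=\{0,\dots,d\}$ and $\mathcal A=\{1,\dots,d\}$. An action $a<d$ sends every state to $a+1$. Action $d$ fixes state $0$, and sends every other state to $1$ with probability $\rho$ and to $0$ otherwise.

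A matrix with as many distinct nonzero eigenvalues as its rank is diagonalizable. For $a<d$, the block $P_a$ has rank one and eigenvalue $1$. The block $P_d$ has rank two and eigenvalues $1$ and $\rho$, the latter with the indicator of $\{s\ne0\}$ as eigenvector. Thus Assumption 4.3 holds and $|\lambda_{d+1}(\mathbf P_{\mathcal A})|=\rho$.

Let $\pi(0)=d$ and $\pi(s)=s$ for $s\ge1$. Under $k$-fold repetition, the state moves along $1\to2\to\dots\to d$. It then returns to $1$ with probability $\rho^k$ and is otherwise absorbed at $0$. This state chain has characteristic polynomial $(x-1)(x^d-\rho^k)$.

Its transition matrix is $HG$, while $\widetilde P^\pi=GH$, where $G((s,a),s')=P_a^k(s,s')$ and $(Hf)(s)=f(s,\pi(s))$. The two products have the same nonzero eigenvalues. So $\widetilde P^\pi$, whose rank is at most $d+1$, has $d+1$ distinct nonzero eigenvalues: $1$ and the $d$-th roots of $\rho^k$. Hence Assumption 4.2 holds and $|\lambda_{d+1}(\widetilde P^\pi)|=\rho^{k/d}$. ∎
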